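# Scaling-invariant Functions and the Distance to Their Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is scaling-invariant if the comparison of its values at two points is unaffected when both points are multiplied by one positive number. Touré, Gissler, Auger and Hansen showed that such a function, when continuous, is an increasing homeomorphism applied to a continuous positively homogeneous function. We give a short proof by writing the homogeneous function down: its value at $x$ is the signed distance from the origin to the level set through $x$. Scaling invariance alone makes this distance homogeneous, and continuity alone makes it increase strictly with the level. Measuring the distance inside a cone also yields their necessary and sufficient condition for functions that need not be continuous.

**Keywords** scaling-invariant function · positively homogeneous function · level set · homothetic preference

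## 1 Introduction

We call $f:\mathbb R^n\to\mathbb R$ *scaling-invariant* (SI) when

$$f(x)\le f(y)\iff f(\rho x)\le f(\rho y)\qquad(x,y\in\mathbb R^n,\ \rho>0). \tag{1}$$

Invariance about another reference point $x^\star$ reduces to (1) on passing to $f(x^\star+\cdot)-f(x^\star)$, so we assume throughout that $f(0)=0$. These functions are a standard setting for convergence proofs of optimization algorithms that only compare function values [2].

We call $p:\mathbb R^n\to\mathbb R$ *positively homogeneous of degree* $\alpha>0$ (PH$_\alpha$) when

$$p(\rho x)=\rho^\alpha p(x)\qquad(x\in\mathbb R^n,\ \rho>0). \tag{2}$$

If $\varphi$ is strictly increasing, then $\varphi\circ p$ satisfies (1). Touré, Gissler, Auger and Hansen [9] proved that every continuous SI function has this form, and they characterized the SI functions of this form in general. In economics, an order with property (1) is called homothetic. Homogeneous representations of such orders were obtained earlier by Dow and Werlang [5] and by Bosi, Candeal and Induráin [3], and later by Bosi and Zuanon [4].

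The usual construction compares each point with the multiples of a reference point. For monotone preferences this is the textbook argument along the diagonal [6, Sect. 3.C]. Without monotonicity, the comparison first has to be justified. In [9], an iteration and a passage to the limit show that $f$ is constant or injective on each half-line, and injectivity is then upgraded to monotonicity. Next, every half-line of the appropriate sign is shown to meet a reference level set exactly once. Finally $p$ is defined and checked separately for each sign.

Our proof of the continuous case needs none of these steps. We take

$$p(x)=\operatorname{sgn}(f(x))\,\min\{\|y\| : f(y)=f(x)\}. \tag{3}$$

This function is homogeneous because scaling $x$ scales its level set. It orders points as $f$ does because the segment from the origin to the nearest point of a level set crosses all intermediate levels.

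Both ingredients have precedents in utility theory. Arrow and Hahn [1, Ch. 4] build a utility function from the Euclidean distance between a fixed point and the upper contour sets. The money-metric utility of McKenzie [7] and Samuelson [8] minimizes a linear cost over these sets, and is known to be homogeneous for homothetic preferences. Our contribution is to combine the two ideas, with a sign, into a proof of the theorem of [9]. No result of the cited works is used below.

### Notation

We write $\mathbb R_+=[0,\infty)$, $\mathbb R_-=(-\infty,0]$ and $\operatorname{sgn}(0)=0$. The norm is Euclidean, and $\operatorname{Im}(f)$ is the image of $f$. We set $\mathcal L_{f,x}=\{y: f(y)=f(x)\}$, and $f_x(t)=f(tx)$ for $t\in\mathbb R_+$. A *cone* is a set $K\ni0$, not necessarily convex, with $\rho K=K$ for all $\rho>0$. Intervals may be single points.

## 2 Preliminaries

For a cone $K\subset\mathbb R^n$, define the signed distance to the level $c$ within $K$ by

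$$d_K(c)=\operatorname{sgn}(c)\,\inf\{\|y\| : y\in K,\ f(y)=c\},\qquad c\in f(K).$$

Only $K=\mathbb R^n$ is needed for continuous functions. Our first lemma makes no use of continuity.

**Lemma 2.1** *Let $f$ be SI, let $K$ be a cone, and let $f(x)\in f(K)$. Then for all $\rho>0$ we have $f(\rho x)\in f(K)$ and $d_K(f(\rho x))=\rho\,d_K(f(x))$.*

*Proof* By (1), $K\cap\mathcal L_{f,\rho x}=\rho\,(K\cap\mathcal L_{f,x})$, so the infimum is multiplied by $\rho$. Comparing $x$ with $0$ in (1) shows that $f(\rho x)$ and $f(x)$ have the same sign. ∎

The second makes no use of scaling invariance.

**Lemma 2.2** *Let $K$ be a closed cone on which $f$ is continuous. Then $d_K$ is strictly increasing on $f(K)$.*

*Proof* Take levels $c,c'\in f(K)$ with $0\le c'<c$ or $c<c'\le0$. The nonempty closed set $\{y\in K: f(y)=c\}$ has a point $z$ of least norm, and $z\ne0$. The intermediate value theorem gives $t\in[0,1)$ with $f(tz)=c'$. Therefore

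$$|d_K(c')|\le t\|z\|<\|z\|=|d_K(c)|.$$

Thus $d_K$ is strictly increasing on both $f(K)\cap\mathbb R_+$ and $f(K)\cap\mathbb R_-$, and these sets share the point $0$. ∎

The rest of this section serves only to change the degree, to normalize, and to prove uniqueness.

A *decomposition of degree $\alpha$* of $f$ is a pair $(\varphi,p)$ such that $p$ is PH$_\alpha$, $\varphi:\operatorname{Im}(p)\to\operatorname{Im}(f)$ is strictly increasing, and $f=\varphi\circ p$. By (2), $p(0)=0$ and

$$\operatorname{Im}(p)\text{ is one of }\{0\},\ \mathbb R_+,\ \mathbb R_-,\ \mathbb R. \tag{4}$$

Hence $\varphi(0)=0$, and $p$ has the sign of $f$. If $\varphi$ is wanted on all of $\mathbb R$, it can be extended by the identity. In degree one,

$$f_x(t)=\varphi\big(t\,p(x)\big)\qquad(t\ge0). \tag{5}$$

For $\alpha,\lambda_+,\lambda_->0$, consider the increasing homeomorphism of $\mathbb R$ given by

$$h(s)=\lambda_+s^\alpha\quad(s\ge0),\qquad h(s)=-\lambda_-|s|^\alpha\quad(s\le0). \tag{6}$$

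**Lemma 2.3** *Let $(\varphi,p)$ be a decomposition of $f$ of degree one. The decompositions of degree $\alpha$ are exactly the pairs $(\varphi\circ h^{-1},h\circ p)$ with $h$ as in (6). In particular, any two of them differ by a left composition of the homogeneous function with a map that is linear on $\mathbb R_+$ and on $\mathbb R_-$.*

*Proof* These pairs are decompositions because $h(\rho s)=\rho^\alpha h(s)$ for $\rho>0$. Conversely, given a decomposition $(\bar\varphi,\bar p)$ of degree $\alpha$, the map $g=\bar\varphi^{-1}\circ\varphi$ is strictly increasing and $\bar p=g\circ p$. For $s=p(x)$ we get $g(\rho s)=\bar p(\rho x)=\rho^\alpha g(s)$. So $g$ has the form (6) on $\operatorname{Im}(p)$, with $\lambda_\pm=|g(\pm1)|$ whenever $\pm1\in\operatorname{Im}(p)$. Finally, if $h$ and $\bar h$ have the form (6) with the same $\alpha$, then $\bar h\circ h^{-1}$ is linear on each half-line. ∎

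## 3 Decomposition of Scaling-invariant Functions

Section 3.1 proves the theorem for continuous functions [9, Theorem 3.1]. Section 3.2 proves the general characterization [9, Theorem 3.2].

### 3.1 The Continuous Case

The two lemmas on $d_K$ give the decomposition directly.

**Proposition 3.1** *Let $f$ be continuous and SI. The function $p$ in (3) is continuous and PH$_1$, and $f=\varphi\circ p$ for a strictly increasing homeomorphism $\varphi:\operatorname{Im}(p)\to\operatorname{Im}(f)$.*

*Proof* Let $d=d_{\mathbb R^n}$, so that $p=d\circ f$. By Lemma 2.1, $p$ is PH$_1$. By Lemma 2.2, $d$ is a strictly increasing bijection from $\operatorname{Im}(f)$ onto $\operatorname{Im}(p)$. Both sets are intervals, the first by continuity and the second by homogeneity. Hence $d$ is a homeomorphism (Appendix A), $p$ is continuous, and we take $\varphi=d^{-1}$. ∎

The full statement follows by rescaling.

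**Theorem 3.1** *Let $f$ be continuous and SI, and let $\alpha>0$. Then $f=\varphi\circ p$, where $p$ is continuous and PH$_\alpha$ and $\varphi:\operatorname{Im}(p)\to\operatorname{Im}(f)$ is a strictly increasing homeomorphism. The pair is unique up to a left composition of $p$ with a piecewise linear function. Moreover, for $\alpha=1$:*

*(i) If $f$ has a global optimum, then $0$ is one. Given any $x_0$ with $f(x_0)\neq0$, we can arrange that $f=f_{x_0}\circ|p|$. More precisely, $\varphi=f_{x_0}$ if $f\ge0$, and $\varphi(t)=f_{x_0}(-t)$ if $f\le0$. In both cases $\varphi$ is at least as smooth as $f$.*

*(ii) If $f$ has no global optimum, it takes both signs. Given any $x_1,x_{-1}$ with $f(x_1)>0>f(x_{-1})$, we can arrange that $\varphi(t)=f_{x_1}(t)$ for $t\ge0$ and $\varphi(t)=f_{x_{-1}}(-t)$ for $t\le0$.*

*Proof* Existence and uniqueness follow from Proposition 3.1 and Lemma 2.3.

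By (4), a least or greatest element of $\operatorname{Im}(p)$ can only be $0$. As $\varphi$ preserves order, the same holds for $\operatorname{Im}(f)$. So $f$ has a global optimum exactly when it does not take both signs, and $0$ is then an optimum.

Let $\alpha=1$. By choosing $\lambda_+$ and $\lambda_-$ in Lemma 2.3, we can make $p$ equal to $1$ at any prescribed point where $f>0$, and to $-1$ at any prescribed point where $f<0$. The formulas for $\varphi$ are then instances of (5). In (i), $\varphi$ is $f$ composed with a linear map, which gives its smoothness. ∎

By (5), each $f_x$ is constant or strictly monotonic. This fact, the starting point of the proof in [9], is here a consequence of the theorem.

### 3.2 A Necessary and Sufficient Condition without Continuity

For discontinuous functions we apply Lemma 2.1 to a cone made of at most two half-lines. With this choice, the construction becomes the classical comparison with reference points, as in [9].

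**Theorem 3.2** *An SI function $f$ can be written as $\varphi\circ p$, with $p$ PH$_1$ and $\varphi$ strictly increasing, if and only if the following conditions hold:*

- *every $f_x$ is constant or strictly monotonic;*
- *the strictly increasing $f_x$ have a common image, and so do the strictly decreasing $f_x$.*

*The pair is then unique up to a left composition of $p$ with a piecewise linear function.*

*Proof* Suppose that $f=\varphi\circ p$. By (5), $f_x$ is constant if $p(x)=0$, strictly increasing with image $\varphi(\mathbb R_+)$ if $p(x)>0$, and strictly decreasing with image $\varphi(\mathbb R_-)$ if $p(x)<0$.

Conversely, assume the two conditions. Choose unit vectors $a$ and $b$ with $f_a$ strictly increasing and $f_b$ strictly decreasing, omitting either one if it does not exist. Let $K=\{0\}\cup\mathbb R_+a\cup\mathbb R_+b$. The conditions imply that $f$ takes each of its values exactly once on $K$. Thus $d_K$ is defined on $\operatorname{Im}(f)$, with

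$$d_K(f_a(t))=t,\qquad d_K(f_b(t))=-t\qquad(t\ge0),$$

and so it is strictly increasing. By Lemma 2.1, $p=d_K\circ f$ is PH$_1$, and $f=d_K^{-1}\circ p$. Uniqueness is Lemma 2.3. ∎

The cone cannot be replaced by the whole space here. On $\mathbb R^2$, let $f(u,v)=(u^2+v^2)/|v|$ for $v\ne0$, and $f(u,0)=|u|$. This function is PH$_1$, yet all its positive level sets accumulate at the origin, so $d_{\mathbb R^2}$ vanishes identically.

We also recover the version in which continuity is required only along half-lines [9, Proposition 3.1].

**Corollary 3.1** *If $f$ is SI and every $f_x$ is continuous, then all conclusions of Theorem 3.1 hold, except possibly the continuity of $p$.*

*Proof* For any $x,y$, the function $f$ is continuous on the closed cone $K=\mathbb R_+x\cup\mathbb R_+y$. By Lemmas 2.1 and 2.2, $f_z(t)=d_K^{-1}\big(t\,d_K(f(z))\big)$ for $z\in\{x,y\}$ and $t\ge0$. So $f_x$ is constant or strictly monotonic, and $f_x,f_y$ have the same image if both increase strictly or both decrease strictly. Theorem 3.2 now gives a decomposition $(\varphi,p)$.

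The set $\operatorname{Im}(f)$ is the union of the intervals $\operatorname{Im}(f_x)$, which all contain $0$. It is therefore an interval, and $\varphi$ is a homeomorphism by Appendix A. The proof of Theorem 3.1 applies to this pair unchanged. ∎

## 4 Summary and Conclusion

For a continuous SI function, the signed distance from the origin to the level sets is itself a homogeneous representation. Proving this takes the scaling of level sets, one nearest point, and one application of the intermediate value theorem. The two hypotheses enter through separate lemmas, no reference point is chosen, and the behavior along half-lines need not be known beforehand. All other decompositions, of any degree, are the rescalings (6) of this one.

## Appendix A Increasing Bijections between Intervals

The following fact is standard.

**Lemma A.1** *A strictly increasing bijection between two real intervals is a homeomorphism.*

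*Proof* The topology of an interval $I$ is generated by the sets $\{s\in I:s<u\}$ and $\{s\in I:s>u\}$ with $u\in I$. The bijection and its inverse map such sets onto sets of the same kind. ∎
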